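\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sign}{sign}

\title{Projection of oriented matroid cones\\ and vector optimization without weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The faces of a projected cone $\{y : \exists x\; Gx+Hy\geq 0\}$ and of its polar can be read off from the oriented matroids of $(G\;H)$ and $G$. We ask what remains of the cone when these are replaced by an arbitrary oriented matroid and one of its quotients, so that neither a projection map nor a polar polytope is available. We show that the faces always form a graded lattice whose open intervals are integral homology spheres. For Euclidean data they form a regular cell decomposition of a sphere. The resulting class of lattices is closed under duality and strictly contains the two classical families of oriented matroid face lattices. As a consequence, geometric duality and connectedness of the efficient set extend from linear vector optimization to all oriented matroids, although weighted sum scalarization does not.
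\end{abstract}

\section{Problem formulation and motivation}

Let $G\in\R^{k\times n}$ and $H\in\R^{k\times p}$, and let $E$ index the $k$ rows. L\"ohne \cite{Loehne14} reduced linear vector optimization to the computation of
\begin{equation}\tag{P}\label{P}
 K=\{y\in\R^p :\; \exists x :\; Gx+Hy\geq 0\},
\end{equation}
and the geometric dual problem of \cite{HL} to the computation of the polar cone
\begin{equation}\tag{P$^*$}\label{D}
 K^*=\{-H^Tu :\; G^Tu=0,\; u\geq 0\}.
\end{equation}
The sign vectors of the points $(Gx+Hy,y)$ are the covectors of an oriented matroid $\cO$ on $E\cup E_y$, where $E_y$ indexes the coordinates of $y$. Passing from \eqref{P} to \eqref{D} means passing from $\cO$ to its dual. The minors
\begin{equation}\label{eq_minors}
 M=\cO\sm E_y,\qquad N=\cO/E_y
\end{equation}
record the signs of $Gx+Hy$ and of $Gx$, respectively.

Now let $M$ and $N$ be arbitrary oriented matroids on a finite set $E$ such that every covector of $N$ is a covector of $M$. Such a pair is called a {\em perspective}. Let $\cS$ be the family of supports of nonnegative covectors of $M$ (slack vectors), and let $\cU$ be the family of supports of nonnegative vectors of $N$ (multipliers). We order
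\[ \Lambda=\Lambda(M,N):=\{S\in\cS :\; E\sm S\in\cU\} \]
by inclusion and set $\codim S:=\rk_M(E\sm S)-\rk_N(E\sm S)$. For real data, $\Lambda$ is the face lattice of $K$ and $\codim$ is the codimension of a face (Proposition \ref{p_real}).

Linear programming duality holds for all oriented matroids \cite{Bland}. The formulation \eqref{P}, \eqref{D} involves no ordering and no weights, which suggests the corresponding question for vector optimization: {\em does $\Lambda$ have the structure of the face lattice of a cone even when there is no cone?} Our answer is as follows.

\begin{theorem}\label{th_main}
For every perspective, $\Lambda(M,N)$ is a lattice, and $S\mapsto E\sm S$ is an inclusion reversing bijection onto $\Lambda(N^*,M^*)$. If $S\subsetneq S'$ in $\Lambda$, then $\ell:=\codim S-\codim S'\geq 1$, and the open interval $(S,S')$ has the integral homology of a sphere of dimension $\ell-2$.
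\end{theorem}

Thus $\Lambda$ is graded by codimension and is Gorenstein$^*$ over $\mathbb{Z}$. We obtain actual spheres under the Euclidean condition of Edmonds, Fukuda and Mandel, which excludes nondegenerate cycling of the simplex method and is recalled in Section \ref{sec_sphere}.

\begin{theorem}\label{th_sphere}
Let $M,N$ be given by \eqref{eq_minors} for an oriented matroid $\cO$ such that the program $(\cO,g,f)$ is Euclidean for all distinct $g,f\in E_y$. Then every open interval of $\Lambda$ is homeomorphic to a sphere. Hence, if $|\Lambda|>1$, it is the face lattice of a regular cell decomposition of a sphere.
\end{theorem}

We do not know whether the Euclidean assumption can be dropped here. The results relate to earlier work as follows.
\begin{itemize}
\item If $N$ has rank zero, $\Lambda$ is the Edmonds--Mandel face lattice of $M$. If $M$ is free, it is the Las Vergnas face lattice \cite{LV80} of $N^*$. Both are known to be PL spheres \cite{FL,Mandel}, but neither family is closed under order reversal \cite{BM}. These are the cases in which $K$ is given directly by inequalities or by generators. Theorem \ref{th_main} covers all cases in between.
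\item For real data, the description of the faces that survive a projection is standard, see e.g.\ \cite{Ziegler}. Las Vergnas \cite{LV77} counted the reorientations that make $M$ acyclic and $N$ totally cyclic. We have not found the lattice $\Lambda$ of a general perspective in the literature.
\item Geometric duality has been extended to convex problems \cite{Heyde} and shown to be equivalent to parametric duality \cite{DL}, and the reduction to projection has been turned into an equivalence \cite{LW}. These results use real coordinates, as does the classical connectedness theorem for efficient vertices \cite{YZ}. In Section \ref{sec_vlp} we derive duality and connectedness from signs alone.
\item The usual tools do not carry over. The proof in \cite{Loehne14} rests on polar polytopes, which oriented matroids may lack \cite{BM}. Weighted sums can miss minimizers (Remark \ref{r_weights}). A perspective need not have the form \eqref{eq_minors} at all \cite{RG}, and uniform oriented matroids need not be connected by mutations \cite{GK}.
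\end{itemize}

We follow \cite{OM} for oriented matroids. The poset of covectors of $M$ is $\cL(M)$, composition is written $X\circ Y$, and $X_S$ is the sign vector that is $+$ on $S$ and $0$ elsewhere. The bottom and top of $\Lambda$ are $\hat 0,\hat 1$, and $\bar\Lambda:=\Lambda\sm\{\hat0,\hat1\}$. Topological statements about a poset refer to its order complex. The empty set is the sphere of dimension $-1$. A poset is {\em acyclic} if its reduced integral homology vanishes; it is then nonempty and connected. We use the following standard facts.
\begin{enumerate}[(F1)]
\item {\em Farkas' lemma} \cite[Section 3.4]{OM}. Let $S\subseteq E$. Each element of $E\sm S$ lies either in the support of a nonnegative vector vanishing on $S$, or in the support of a covector that is nonnegative on $E\sm S$, but not both.
\item {\em Topological representation} \cite[Sections 4.3, 5.2]{OM}. In rank $r$, the nonzero covectors are the cells of a regular cell decomposition of the $(r-1)$-sphere, cut out by pseudospheres. If $X_E\neq 0$ is a covector, the interval $(0,X_E)$ is an $(r-2)$-sphere.
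\item {\em Order homotopy and fiber lemma} \cite{Quillen,Bj95}. If an order preserving self-map $\varphi$ of a poset satisfies $\varphi\geq{\rm id}$ or $\varphi\leq{\rm id}$, the poset is homotopy equivalent to its image. An order preserving map is a homology isomorphism if the preimage of every principal lower set is acyclic.
\item {\em Alexander duality} \cite[Chapter 8]{Munkres}. If a poset $\Pi$ is a homology $d$-manifold with the homology of the $d$-sphere, then $\tilde H_i(\Pi\sm Q)\cong\tilde H^{d-1-i}(Q)$ for every $Q\subseteq\Pi$.
\end{enumerate}

\section{The face lattice of a projected cone}\label{sec_lattice}

Fix a perspective $(M,N)$. The families $\cS$ and $\cU$ contain $\emptyset$ and are closed under unions. For $S\in\cS$, let $\cl S$ be the union of $S$ with the supports of all covectors of $N$ that are nonnegative on $E\sm S$.

\begin{proposition}\label{p_cl}
The set $\cl S$ is the smallest member of $\Lambda$ containing $S$, and $X_{\cl S}=X_S\circ Y$ for some $Y\in\cL(N)$. In particular, $\Lambda$ is a lattice.
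\end{proposition}
\begin{proof}
Let $Y$ be a composition of all covectors in the definition of $\cl S$. Then $X_{\cl S}=X_S\circ Y\in\cL(M)$, so $\cl S\in\cS$. By (F1), $E\sm\cl S$ is the largest member of $\cU$ disjoint from $S$. This proves the first statement. Hence the finite poset $\Lambda$ has the least element $\cl\emptyset$ and the joins $\cl(S\cup S')$.
\end{proof}

\begin{proposition}\label{p_real}
For real data and a nonempty face $F$ of $K$, let $S(F)$ be the largest support of a vector $Gx+Hy\geq0$ with $y\in F$. Then $F\mapsto S(F)$ is an isomorphism onto $\Lambda$, and $\dim F=p-\codim S(F)$. The face of $K^*$ orthogonal to $F$ arises from the multipliers $u$ with $\supp u\subseteq E\sm S(F)$.
\end{proposition}
\begin{proof}
Call $(x,y)$ feasible if its slack $Gx+Hy$ is nonnegative. For $u$ as in \eqref{D} and $w=-H^Tu$ we have $w^Ty=-u^T(Gx+Hy)$, which gives the last statement. For $S\in\Lambda$, choose $u$ with support $E\sm S$. Then $w$ exposes a face $F_S$, and a feasible pair has $y\in F_S$ if and only if its slack is supported in $S$. Thus $S(F_S)=S$.

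Conversely, let $F$ be a face, and let $(x,y)$ attain the support $S=S(F)$. If $Gx'\geq0$ on $E\sm S$, then $(x+\varepsilon x',y)$ is feasible for small $\varepsilon>0$. Hence $\cl S=S$. If the slack of any pair $(x',y')$ vanishes on $E\sm S$, then $y\pm\varepsilon y'\in K$, and so $y\pm\varepsilon y'\in F$. Therefore $F=F_S$, and its linear hull consists of all such $y'$. This subspace has codimension $\codim S$.
\end{proof}

As an example, consider the three inequalities $x\geq0$, $y_1-x\geq0$, $y_2-x\geq0$. Here $\cS$ consists of all subsets of $E=\{1,2,3\}$, and $\cU=\{\emptyset,\{1,2\},\{1,3\},E\}$. Thus $\Lambda=\{\emptyset,\{2\},\{3\},E\}$ is the face lattice of $K=\R^2_+$. The ray $x=y_1=y_2$ projects into the interior of $K$, which is expressed by $\cl\{1\}=E$.

We call a perspective {\em proper} if $E\neq\emptyset$ and $\emptyset,E\in\Lambda$. Its {\em length} is then $\rk M-\rk N$.

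\begin{proposition}\label{p_int}
Let $S\subsetneq S'$ in $\Lambda$, and obtain $M',N'$ from $M,N$ by deleting $S$ and contracting $E\sm S'$. Then $(M',N')$ is a proper perspective of length $\codim S-\codim S'$, and $F\mapsto F\sm S$ is an isomorphism from $[S,S']$ onto $\Lambda(M',N')$.
\end{proposition}
\begin{proof}
Taking the same minor preserves the inclusion of covector sets. Let $S\subseteq F\subseteq S'$. A nonnegative covector of $M'$ with support $F\sm S$ is the restriction of some $X\in\cL(M)$ vanishing outside $S'$, and then $X_S\circ X=X_F$. So such a covector exists if and only if $F\in\cS$. Dually, composition with the vector $X_{E\sm S'}$ of $N$ shows that $S'\sm F$ supports a nonnegative vector of $N'$ if and only if $E\sm F\in\cU$. Finally, $\rk M'=\rk_M(E\sm S)-\rk_M(E\sm S')$, and likewise for $N'$.
\end{proof}

The next statement is a form of the familiar contractibility of intersections of pseudohemispheres.

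\begin{proposition}\label{p_signs}
For each $e\in E$ let $D_e\subseteq\{+,0,-\}$ with $D_e\neq\{+,-\}$. Then $Q=\{X\in\cL(M): X_e\in D_e \text{ for all } e\}$ is empty or contractible.
\end{proposition}
\begin{proof}
We use induction on the number of $e$ with $D_e=\{+,0,-\}$. If there is none, no two members of $Q$ have opposite entries, and the composition of all members is a greatest element. Otherwise, replace one such $D_e$ by $\{0,+\}$, $\{0,-\}$ and $\{0\}$. This gives lower sets $Q^+,Q^-,Q^0$ of $Q$ with $Q=Q^+\cup Q^-$ and $Q^0=Q^+\cap Q^-$. If $Q^0\neq\emptyset$, all three are contractible, and so is $Q$. If $Q^0=\emptyset$, the elimination axiom shows that $Q^+$ or $Q^-$ is empty, and $Q$ equals the other one.
\end{proof}

We can now prove the main result. The idea is to determine the homology of the set of faces that do {\em not} survive the projection.

\begin{proof}[Proof of Theorem \ref{th_main}]
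By orthogonality, $(N^*,M^*)$ is a perspective. It has the roles of $\cS$ and $\cU$ interchanged, which gives the bijection. By Propositions \ref{p_cl} and \ref{p_int}, it remains to compute the homology of $\bar\Lambda$ for a proper perspective. Let $r=\rk M$ and $s=\rk N$. By (F2), $\bar\cS:=\cS\sm\{\emptyset,E\}$ is an $(r-2)$-sphere. We split it into
\begin{equation}\label{eq_shadow}
 \Sigma:=\{S\in\bar\cS:\;\cl S\neq E\},\qquad \Phi:=\{S\in\bar\cS:\;\cl S=E\}.
\end{equation}
By (F3), $\Sigma$ is homotopy equivalent to $\cl\Sigma=\bar\Lambda$.

We compare $\Phi$ with the $(s-1)$-sphere $\cL(N)\sm\{0\}$ by means of
\[ W:=\{(S,Y)\in\Phi\times(\cL(N)\sm\{0\}) :\; Y>0 \text{ on } E\sm S\}. \]
This is an upper set in the product order. Hence, for either projection of $W$, the preimage of a principal lower set retracts onto the fiber over its top element, by raising that coordinate. Both projections are therefore homology isomorphisms, provided their fibers are acyclic.

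The fiber over $S\in\Phi$ is nonempty by Proposition \ref{p_cl}, and contractible by Proposition \ref{p_signs} applied to $N$.

Let $0\neq Y\in\cL(N)$ and $J:=\{e: Y_e\leq0\}$. As $Y$ is orthogonal to the vector $X_E$ of $N$, it has entries of both signs, so $\emptyset\neq J\neq E$. Put
\[ Q:=\{X\in\cL(M): X>0\text{ on }J\},\qquad Q_1:=\{X\in Q: X\geq0\},\qquad Q_2:=Q\sm\{X_E\}. \]
Then $Q_1,Q_2$ are lower sets covering $Q$, and $Q_1\cap Q_2$ is isomorphic to the fiber over $Y$. Both $Q$ and $Q_1$ contain $X_E$, so they are contractible by Proposition \ref{p_signs}. The poset $Q_2$ is the union of the lower sets $\{X\in Q: X_e\leq0\}$ for $e\notin J$. Each of them contains $(-Y)\circ X_E$, which is a covector of $M$ because $\cL(N)\subseteq\cL(M)$. So all their intersections are contractible, and hence so is $Q_2$. The Mayer--Vietoris sequence shows that $Q_1\cap Q_2$ is acyclic.

Thus $\Phi$ has the homology of an $(s-1)$-sphere. As its dimension is at most $r-2$, we get $r-s\geq1$. By (F4), $\Sigma$ has the homology of a sphere of dimension $r-s-2$.
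\end{proof}

In particular, $(S,S')$ is empty if and only if $\ell=1$, so $\Lambda$ is graded by codimension. The links in the order complex of an open interval are joins of open intervals. Hence each open interval is a homology manifold, and (F4) applies to it.

\begin{corollary}\label{c_compl}
Let $S_0\subsetneq F\subsetneq\hat1$ in $\Lambda$, and let $(S_0,F]\subseteq Q\subseteq(S_0,\hat1)$. If $S\wedge F\neq S_0$ for all $S\in Q$, then $(S_0,\hat1)\sm Q$ is acyclic.
\end{corollary}
\begin{proof}
The map $S\mapsto S\wedge F$ retracts $Q$ onto $(S_0,F]$, which has a greatest element. Apply (F3) and (F4).
\end{proof}

\begin{corollary}\label{c_small}
\begin{enumerate}[(i)]
\item For a proper perspective of length $\ell\leq4$, $\Lambda$ is the face lattice of a convex polytope of dimension $\ell-1$.
\item Some lattices $\Lambda$ are neither Edmonds--Mandel nor Las Vergnas lattices.
\end{enumerate}
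\end{corollary}
\begin{proof}
(i) Triangulated homology manifolds of dimension at most two are manifolds, so all open intervals are spheres. Thus $\Lambda$ describes a regular cell decomposition of the $(\ell-2)$-sphere \cite{Bj84}. For $\ell\leq 3$ the claim is now clear, and for $\ell=4$ it is Steinitz's theorem, since $\Lambda$ is a lattice.

(ii) The two families are opposite to each other and closed under taking intervals. By \cite{BM}, there is a Las Vergnas lattice $L$ such that $L^{\rm op}$ is not one. So $L\times L^{\rm op}$ belongs to neither family. It has the form $\Lambda$, because direct sums of perspectives give products of lattices.
\end{proof}

\section{Consequences for linear vector optimization}\label{sec_vlp}

Consider the problem to minimize $Px$ subject to $Ax\geq b$ with respect to a nontrivial pointed cone $C=\{v\in\R^q: Z^Tv\geq0\}$, whose interior may be empty. Its sign data are the oriented matroids of the points $(Ax-tb,\,t,\,Z^TPx)$ and of the points $Z^Tv$.

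Accordingly, a {\em vector program} consists of an oriented matroid $\cV$ on $E=E_0\cup\{g\}\cup J$ and an oriented matroid $\cC$ of rank $q$ on $J$. We require that covectors of $\cV$ restrict to covectors of $\cC$, and that the largest support $J_c$ of a nonnegative covector of $\cC$ is nonempty. A covector $X$ of $\cV$ is {\em feasible} if $X_g=+$ and $X\geq0$ on $E_0$. We assume that one exists. It is a {\em minimizer} if there is no $Y\in\cL(\cV)$ with
\begin{equation}\label{eq_impr}
 Y_g=0,\qquad Y_e\geq0\ \text{ for all } e\in E_0 \text{ with } X_e=0,\qquad 0\neq Y|_J\leq0 .
\end{equation}
In this case we call $\supp X\sm J$ an {\em efficient face} of the feasible set.

We associate with the program the perspective
\[ M:=(\cV\sm J)\oplus\cC,\qquad \cL(N):=\{(Y|_{E_0},0,-Y|_J):\; Y\in\cL(\cV),\;Y_g=0\}. \]
For real data this is the perspective of the cone $K$ in \cite{Loehne14}, whose slack vector is $(Ax-tb,\,t,\,Z^T(y-Px))$. There, $K$ and $K^*$ are the homogenizations of the upper image and the lower image, and these are ordered by rays $R$ and $R^*$. By Proposition \ref{p_real} and \cite[Sections 2 and 4]{Loehne14}, the following definitions agree with the usual ones.
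\begin{itemize}
\item A {\em face of the upper image} is a set $S\in\Lambda(M,N)$ with $g\in S$. Its dimension is $q-\codim S$. It is {\em $R$-minimal} if $J_c\not\subseteq S$, and {\em $C$-minimal} if $S\cap J=\emptyset$.
\item A {\em face of the lower image} is a set $I\in\Lambda(N^*,M^*)$ with $I\cap J_c\neq\emptyset$. Its dimension is $\rk_M(I)-\rk_N(I)-1$. It is {\em $R^*$-maximal} if $g\notin I$.
\end{itemize}

Let $S_\infty$ be the largest member of $\cS$ avoiding $g$. As $g$ is a loop of $N$, we have $S_\infty\in\Lambda$, and feasibility gives $S_\infty\neq\hat1$. Since $M$ is a direct sum, $S\cap J\in\cS$ for every $S\in\cS$. It follows that
\begin{equation}\label{eq_meet}
 J_c\subseteq S_\infty\qquad\text{and}\qquad S\cap J\subseteq S\wedge S_\infty\quad\text{for all } S\in\Lambda .
\end{equation}

\begin{theorem}[Geometric duality]\label{th_gd}
Complementation is an inclusion reversing bijection between the $R$-minimal faces of the upper image and the $R^*$-maximal faces of the lower image, and corresponding dimensions add up to $q-1$. In both posets the dimension increases by exactly one along each cover relation. They are either empty or acyclic.
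\end{theorem}
\begin{proof}
The first sentence is immediate from the definitions and the bijection in Theorem \ref{th_main}. An element of $\Lambda$ between two $R$-minimal faces is again one. So their cover relations are cover relations of $\Lambda$, which is graded by codimension. If $J_c\subseteq\hat0$, there is no $R$-minimal face. Otherwise, by \eqref{eq_meet}, Corollary \ref{c_compl} applies to $S_0=\hat0$, $F=S_\infty$ and $Q=\{S\in\bar\Lambda: g\notin S\text{ or }J_c\subseteq S\}$.
\end{proof}

We call the faces of the upper image of height one and two in $\Lambda$ its {\em vertices} and {\em edges}. For real data these terms are meant modulo the lineality space.

\begin{theorem}\label{th_eff}
A minimizer exists if and only if $\hat0\cap J=\emptyset$. In this case:
\begin{enumerate}[(i)]
\item The efficient faces of the feasible set form an acyclic poset, and so do the $C$-minimal faces of the upper image.
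\item All vertices of the upper image are $C$-minimal, and any two are joined by a path of $C$-minimal edges.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X$ be feasible and $S=\supp X\sm J\in\cS$. The solutions of \eqref{eq_impr} correspond to the covectors of $N$ that are nonnegative on $E\sm S$ and nonzero on $J$. So $X$ is a minimizer if and only if $\cl S\cap J=\emptyset$. This is impossible if $\hat0$ meets $J$. Moreover, $\cl$ retracts the poset of efficient faces onto the poset of $C$-minimal faces.

Suppose $\hat0\cap J=\emptyset$. By \eqref{eq_meet}, Corollary \ref{c_compl} applies to $S_0=\hat0$, $F=S_\infty$ and
\[ Q=\{S\in\bar\Lambda :\; g\notin S\text{ or }S\cap J\neq\emptyset\}. \]
Together with (F3), this proves (i) and the existence of a minimizer.

The same corollary shows that the lower set $B=\{S\in\bar\Lambda: S\wedge S_\infty=\hat0\}$ is connected. It contains all vertices and is disjoint from $Q$, so its members are $C$-minimal. Removing a maximal element $S$ of height at least three preserves connectedness, because $(\hat0,S)$ is connected. After all such removals only vertices and edges remain, which proves (ii).
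\end{proof}

The length of $\Lambda$ is at most $\rk M-\rk N\leq q+1$. By Corollary \ref{c_small}, programs with $q\leq3$ therefore have polytopal lattices, whatever the rank of $\cV$. For real data, connectedness is usually derived from the theorem that every minimizer is optimal for a weighted sum of the objectives \cite{Isermann}. That route is not available here.

\begin{remark}\label{r_weights}\rm
A non-Euclidean oriented matroid has elements $f_1,f_2$ and a cocircuit $Y$ such that no extension by a non-loop element in the span of $f_1,f_2$ vanishes on $Y$ \cite[Section 10.5]{OM}. Reorient so that $Y_{f_1}=+$, $Y_{f_2}=-$ and $Y\geq0$ elsewhere. Let $\cC$ be free on $J=\{f_1,f_2\}$. Let $E_0$ consist of the other elements together with negative copies of those on which $Y$ vanishes, and add a coloop $g$. At the feasible covector $(Y,+)$ the only nonzero feasible directions are $\pm Y$, so it is a minimizer. An objective for which it is optimal must vanish on $Y$. Hence it is optimal for no nonzero combination of $f_1$ and $f_2$ in any extension.
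\end{remark}

\section{Proof of the sphere theorem}\label{sec_sphere}

Let $g,f$ be distinct elements of an oriented matroid $\cO$. The cocircuits $X$ with $X_g=+$ are called {\em nodes}. If two nodes $X,X'$ bound a one-dimensional cell, elimination of $g$ between $-X$ and $X'$ gives a unique cocircuit $Y$ with $Y_g=0$, the {\em direction} from $X$ to $X'$. The program $(\cO,g,f)$ is {\em Euclidean} if there is a real function $h$ on the nodes such that
\begin{equation}\label{eq_pot}
 \sign\big(h(X')-h(X)\big)=Y_f
\end{equation}
for all such pairs. This restates the absence of directed cycles in the graph of the program \cite{Fukuda,Mandel}, \cite[Section 10.5]{OM}. The property is preserved by reorientation and by adding copies of elements. It passes to minors containing $g$ and $f$, since an edge of a minor is a path of edges with a common direction. Anderson \cite{Anderson} used the Euclidean condition to a similar end for triangulations.

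We need Las Vergnas' extension theorem \cite[Section 7.1]{OM}.
\begin{enumerate}
\item[(F5)] Let $\sigma$ assign signs to the cocircuits of $M$, with $\sigma(-X)=-\sigma(X)$. Suppose that on the cycle of cocircuits of every rank two contraction, $\sigma$ either vanishes or has one positive and one negative arc, separated by at most one zero at each end. Then $M$ has an extension by an element $a$ in which all $(X,\sigma(X))$ are cocircuits. A covector $X$ of $M$ extends with a given nonzero sign at $a$ if and only if $\sigma$ takes this sign on some cocircuit $X'\leq X$. It extends with $0$ if and only if both nonzero signs occur in this way or neither does.
\end{enumerate}

\begin{proposition}\label{p_sweep}
Let $(M,N)$ be proper of length at least four. Let $g,f\in E$ be loops of $N$ that are independent in $M$, and let $(M,g,f)$ be Euclidean. Then $\bar\Lambda$ is simply connected.
\end{proposition}
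\begin{proof}
{\em Level sets.} We use the construction of parallels due to Edmonds and Mandel. For $t\in\R$, define an odd sign function on the cocircuits by
\[ \sigma_t(X):=\sign(t-h(X))\ \text{ if } X_g=+,\qquad \sigma_t(X):=-X_f\ \text{ if } X_g=0 . \]
On a cycle as in (F5), either $g$ vanishes and $\sigma_t$ is given by $-f$, or the nodes form a path with a single direction $Y$. In the second case, $h$ is strictly monotone or constant along the path according to $Y_f$. So (F5) yields an extension $M_t$ on $E\cup\{a\}$. Let $N_t$ be $N$ with the additional loop $a$. Covectors of $N$ vanish on $g$ and $f$, so they extend with $0$, and $(M_t,N_t)$ is a perspective.

The {\em corners} of $S\in\cS$ are the nonnegative cocircuits of $M$ supported in $S$. Their supports cover $S$. For given $t$, we call a corner positive or negative according to $\sigma_t$, and we call $S$ {\em level} if it has no corner of either kind. As $f\in E$, the positive corners are exactly the nonnegative nodes with $h<t$. Since $g,f$ are independent, $a$ is not a loop of $M_t$. Hence $X_E$ has an extension with nonzero sign, and $E$ is not level.

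Suppose that $S\in\Lambda$ does not have corners of both signs, and let $\mu(S)$ be the union of the supports of its corners with $\sigma_t=0$. Then $X_{\mu(S)}$ extends with $0$, and so does $X_{\cl\mu(S)}$ by Proposition \ref{p_cl}. As $\cl\mu(S)\subseteq S$, (F5) shows that $\cl\mu(S)$ is level. Hence $\mu(S)=\cl\mu(S)$ is the largest level member of $\Lambda$ contained in $S$.

{\em The sweep.} Let $t_0<\dots<t_m$ be the values of $h$ on the nonnegative nodes. Let $\Omega_i$ be the upper set of all $S\in\bar\Lambda$ having a corner that is a node with $h\leq t_i$, and put $\Omega_{-1}=\emptyset$. Take $t=t_i$. Then $\Omega_{i-1}$ consists of the members of $\bar\Lambda$ with a positive corner. The map that is the identity on $\Omega_{i-1}$ and $\mu$ on $\Omega_i\sm\Omega_{i-1}$ is order preserving. By (F3), $\Omega_i$ is homotopy equivalent to
\[ \Omega_i':=\Omega_{i-1}\cup\{F\in\Omega_i :\; F\text{ is level}\}. \]
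For $i=0$ this poset has the greatest element $\mu(E)$, so $\Omega_0$ is contractible.

Let $i\geq1$, and suppose that $E$ has a negative corner, as it does for $i<m$. Then $E$ has corners of both signs. For a level $F\in\Omega_i$, we thus have a chain $F\subsetneq E\subsetneq E\cup\{a\}$ in $\Lambda(M_t,N_t)$. By Corollary \ref{c_compl}, the poset $(F,E\cup\{a\})\sm(F,E]$ is acyclic. By (F5), it consists of the sets $S\cup\{a\}$ with $F\subseteq S\in\Omega_{i-1}$. Consequently
\[ U(F):=\{S\in\Omega_{i-1}:\; S\supseteq F\} \]
is nonempty and connected. This holds trivially for $F\in\Omega_{i-1}$ as well.

Given a closed edge path in $\Omega_i'$, replace each vertex $F$ by a point of $U(F)$, and each edge $F\subsetneq F'$ by a path in $U(F)$ between the two chosen points. Each replacement takes place in the cone of elements above $F$, so the new path is homotopic to the old one. Thus, if $\Omega_{i-1}$ is simply connected, so is $\Omega_i$.

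{\em The last face.} If $E$ has a negative corner for $t=t_m$, put $\Omega=\Omega_m$. Then $\bar\Lambda\sm\Omega$ consists of the members of $\bar\Lambda$ avoiding $g$. As $g$ is a loop of $N$, this poset is empty or has a greatest element. If $E$ has no negative corner for $t=t_m$, then $m\geq1$, and we put $\Omega=\Omega_{m-1}$. Now $\bar\Lambda\sm\Omega$ consists of the level members and has the greatest element $\mu(E)$.

In both cases $\Omega$ is simply connected, and its complement is empty or contractible. If the complement is nonempty, $\bar\Lambda$ is covered by two open sets that deformation retract onto $\Omega$ and onto the complement. Their intersection is connected, because $\tilde H_0(\bar\Lambda)=\tilde H_1(\bar\Lambda)=0$ by Theorem \ref{th_main}. The claim follows from van Kampen's theorem.
\end{proof}

\begin{proposition}\label{p_simply}
Let $\cO$ be as in Theorem \ref{th_sphere}, and let $(M,N)$ be proper of length $\ell\geq4$. Then $\bar\Lambda$ is simply connected.
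\end{proposition}
\begin{proof}
We use induction on $\ell$. The case $\ell=4$ is Corollary \ref{c_small}(i), so let $\ell\geq5$. Contracting an element of $E_y$ outside the span of $E$ changes neither $M$ nor $N$. Nor does deleting an element of $E_y$ spanned by the other elements of $E_y$. We may therefore assume that $E$ spans $\cO$ and that $E_y$ is independent. Then $|E_y|=\ell$.

Represent $\cO$ by pseudospheres, and let $T$ be the ball of points that are nonnegative on $E$. We identify $\Sigma$ from \eqref{eq_shadow} with the corresponding union of faces of $T$. It is homotopy equivalent to $\bar\Lambda$, and it consists of the points of $T$ whose zero set contains a nonempty member of $\cU$.

Let $a\in E_y$ have the pseudosphere $D^0$ with closed sides $D^\pm$. Form $\cO^\pm$ by adding a copy of $\pm a$ to $E$. These oriented matroids satisfy the Euclidean assumption. The copy is a loop of $\cO^\pm/E_y$, so the set $\Sigma$ is replaced by
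\[ \Sigma^\pm=(\Sigma\cap D^\pm)\cup(T\cap D^0). \]

Suppose first that $D^0$ misses the interior of $T$, say $T\subseteq D^+$. Then $\cO^+$ gives a proper perspective of length $\ell$. If $X$ is the covector of a point of $T\sm\Sigma$, Proposition \ref{p_cl} provides a covector $Y$ vanishing on $E_y$ such that $X\circ Y>0$ on $E$. Hence $X_a=(X\circ Y)_a\neq0$. This shows $T\cap D^0\subseteq\Sigma$, and so $\Sigma^+=\Sigma$.

Suppose next that $D^0$ meets the interior of $T$. Then both $\cO^\pm$ give proper perspectives of length $\ell$. The contraction $\cO/a$, with coordinate set $E_y\sm\{a\}$, gives a proper perspective of length $\ell-1$ with the same $N$. Its set \eqref{eq_shadow} is $\Sigma\cap D^0$, which is simply connected by induction. Moreover, $T\cap D^0$ is a ball. By van Kampen's theorem,
\[ \pi_1(\Sigma)\cong\pi_1(\Sigma\cap D^+)*\pi_1(\Sigma\cap D^-)\cong\pi_1(\Sigma^+)*\pi_1(\Sigma^-). \]

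In either case it suffices to treat proper perspectives in which $E$ contains a copy of $a$ or $-a$. We apply this reduction to two elements of $E_y$ in turn. Their copies $g,f$ satisfy the assumptions of Proposition \ref{p_sweep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_sphere}]
By Proposition \ref{p_int}, each interval of $\Lambda$ comes from a minor of $\cO$ that retains $E_y$, and this minor satisfies the Euclidean assumption. We use induction on the length $\ell$ of the interval. For $\ell\leq4$, Corollary \ref{c_small}(i) applies. For $\ell\geq5$, the link of each vertex of the order complex is a join of two shorter open intervals, hence a sphere. So the open interval is a closed topological manifold. By Theorem \ref{th_main} and Proposition \ref{p_simply} it is a homotopy sphere, and by the topological Poincar\'e theorem \cite{Newman,Freedman,MT} it is homeomorphic to a sphere. The last statement follows from the characterization of face posets of regular cell complexes \cite{Bj84}.
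\end{proof}

\end{document}
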